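# Which Penalty Synchronizes High-Frequency Data Best? The Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous prices can be synchronized by completing their increment matrix under a nuclear norm penalty, which serves as a convex substitute for the rank. We ask which penalty between these two gives the most accurate prices. For a Brownian factor model with $N$ assets, we determine the best rate of the avoidable imputation error under the Schatten-$q$ penalty, for every $0<q\le1$ and over all tuning parameters. With strong factors the rate is $N^{-\min\{2q,\,2-q\}/(2+q)}$. No tuning of the nuclear norm therefore improves on $N^{-1/3}$, and penalties close to the rank do worse. Only $q=2/3$ reaches $N^{-1/2}$. With an explicit tuning constant, it matches the Kalman smoother that knows the factor loadings, including the leading constant. The same exponent is optimal for weak factors.

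## 1. Introduction

Assets do not trade at the same instants, so a panel of high-frequency prices consists mostly of gaps. The gaps are partly predictable. While one stock is idle, trades in the others reveal how the common factors have moved. A good synchronization method should therefore improve as the cross-section grows.

Earlier work falls into three groups. The first estimates covariation from overlapping or subsampled returns (Hayashi and Yoshida 2005, Barndorff-Nielsen et al. 2011). The second treats unobserved prices as missing values in a Gaussian state space model (Liu and Tang 2014, Shephard and Xiu 2017). The third, introduced by Kong, Liu and Wu (2025), regards each observed return as a linear constraint on a latent increment matrix and completes that matrix under a nuclear norm penalty. They report smaller price imputation errors than those of interpolation. Their theory gives upper bounds for the increment matrix under this one penalty.

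In this paper we ask whether the nuclear norm is the right penalty for this problem. Ordinary matrix completion suggests that it should be, since it is minimax optimal there up to logarithms (Koltchinskii et al. 2011). Increments of a diffusion behave differently. The singular value of a fitted factor grows as its path is resolved more finely. A spectral penalty therefore decides both how many factors are fitted and how strongly each is smoothed. We show that the two decisions are compatible only at the exponent $2/3$.

We make three contributions. First, we prove a lower bound for each Schatten-$q$ penalty that holds simultaneously for all tuning parameters, so cross-validation cannot evade it. Second, we find the exact asymptotic error of the global minimizer under suitable tuning, which shows that the bound is sharp for every $q$. Third, we show that the Schatten-$2/3$ estimator is asymptotically efficient among all imputation methods. It uses neither the loadings nor the number of factors.

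Schatten-$q$ least squares was studied by Rohde and Tsybakov (2011). The representation of a spectral penalty through a working covariance matrix, which we use throughout, is known from multi-task learning and reweighted least squares (Argyriou et al. 2008, Mohan and Fazel 2012). Wipf (2012) relates such penalties to marginal likelihood. Solnon et al. (2012) remark that choosing the working covariance by the nuclear norm does not lead to an oracle inequality. We know of no earlier result that identifies an optimal exponent for synchronization or proves a loss in rate for the nuclear norm in this problem.

Section 2 sets up the model and the estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and Model Specification

### 2.1. Asynchronicity and the Penalized Linear System

Log-prices follow
$$X_t=BF_t+W_t,\qquad 0\le t\le T,\tag{1}$$
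where $F$ and $W$ are independent standard Brownian motions of dimensions $r$ and $N$. A *duration* of asset $i$ is an interval between two of its consecutive trades in $[0,T]$. The unit of time is the mean duration. Thus $T$ is about the number of trades per asset, and by Brownian scaling $T\to\infty$ is the usual high-frequency limit.

Put $\langle f,g\rangle=T^{-1}\int_0^Tf'g\,dt$, with norm $\|\cdot\|$. A prime denotes transposition. We view an $\mathbb R^N$-valued function $\Delta$ as a matrix with rows $\Delta_i$, and set
$$\Delta\Delta'=(\langle\Delta_i,\Delta_j\rangle)_{ij},\qquad \|\Delta\|_q^q=\operatorname{tr}(\Delta\Delta')^{q/2}.$$
Let $P_i$ be the orthogonal projection onto the span of the indicators of the durations of asset $i$, and let $P=\operatorname{diag}(P_1,\dots,P_N)$. The data are the trade times and the step functions
$$b=P\dot X=PB\dot F+\xi,\qquad \xi=P\dot W .$$
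On each duration, $b_i$ is the observed return divided by the length of the duration. For $0<q\le1$ and $\theta>0$, let $(\hat\Delta,\hat\Pi)$ be any global solution of
$$\min_{\Delta,\Pi}\ \|\Delta-\Pi\|^2+\theta\|\Pi\|_q^q\quad\text{subject to}\quad P\Delta=b.\tag{2}$$
For $\theta=0$ we use the limiting problem, which minimizes $\|\Delta\|_q^q$ subject to $P\Delta=b$.

Let $t_1<t_2<\cdots$ be the pooled trade times. Averaging over the cells of this grid preserves the constraint and does not increase the objective. Hence (2) is a problem for the finite increment matrix, with column $j$ divided by $\sqrt{T(t_j-t_{j-1})}$. For $q=1$ it is the program of Kong, Liu and Wu (2025), with the constraints imposed exactly and the columns so standardized. Their ratio $\lambda/\mu$ plays the role of $\theta$. On an equally spaced grid the standardization would only rescale $\theta$.

On a duration starting at $s$, the imputed price is $\hat X_i(t)=X_i(s)+\int_s^t\hat\Delta_i$. Let $X^\circ=E[X\mid F,\text{data}]$ be the imputation available if the factor path were known. Define
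$$\mathcal R=N^{-1}\|\hat X-X^\circ\|^2,$$
counting each asset between its first and last trades. Given $F$ and the data, $X-X^\circ$ consists of centered Brownian bridges. The conditional mean squared imputation error is therefore $\mathcal R$ plus a term of order one that is the same for all methods. We call $\mathcal R$ the *avoidable error*.

### 2.2. Computational Issues

For $\theta>0$, eliminating $\Delta$ gives $\hat\Delta=\hat\Pi+b-P\hat\Pi$, where $\hat\Pi$ minimizes $\|b-P\Pi\|^2+\theta\|\Pi\|_q^q$. Define $\gamma$ and $\nu$ by
$$\gamma=\frac q{2-q},\qquad \theta=(1+\gamma)\gamma^{-q/2}\nu^{1-q/2}.$$
For an $N\times N$ matrix $K\succeq0$, let $\|\Pi\|_K^2=\langle\Pi,K^{-1}\Pi\rangle$, which is infinite unless $\Pi$ takes values in the range of $K$. Then
$$\theta\|\Pi\|_q^q=\min_{K\succeq0}\{\|\Pi\|_K^2+\nu\operatorname{tr}K^\gamma\},\qquad\text{attained at }K=\Big(\frac{\Pi\Pi'}{\nu\gamma}\Big)^{1/(1+\gamma)}.\tag{3}$$
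Indeed, for fixed eigenvectors $u_n$ of $K$ the minimum is $\theta\sum_n\|u_n'\Pi\|^q$, which is at least $\theta\|\Pi\|_q^q$ by concavity.

For fixed $K$, put
$$\mathcal Q(K)=\min_\Pi\{\|b-P\Pi\|^2+\|\Pi\|_K^2\}.$$
The minimizer is $Vb$, where $V=K^{1/2}(I+K^{1/2}PK^{1/2})^{-1}K^{1/2}$. This is the Kalman smoother for the working covariance $I+K$, and we write $\mathcal R(K)$ for its avoidable error. Program (2) thus selects the smoother that minimizes $\mathcal Q(K)+\nu\operatorname{tr}K^\gamma$. Alternating the smoother with (3) never increases the objective. We do not claim that this iteration finds a global minimizer.

### 2.3. Technical Assumptions

**Assumption 1.** The trade times of the assets are independent stationary renewal processes, independent of $(F,W)$. The common duration $\tau$ has mean one. Its density $f_\tau$ is supported on $[\tau_-,\tau_+]\subset(0,\infty)$ and is bounded above and away from zero there.

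**Assumption 2.** The number $r\ge1$ is fixed and $B=U\Lambda^{1/2}$, where $U'U=I_r$ and the rows of $U$ have norm $O(N^{-1/2})$. The matrix $\Lambda$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_r$ of exact order $\lambda:=N^\alpha$ for some $0<\alpha\le1$.

**Assumption 3.** $N\to\infty$, $\log T=O(\log N)$, and $T\ge N^{c_0}$ for a sufficiently large absolute constant $c_0$.

Factors are strong if $\alpha=1$ and weak otherwise. The duration law enters our limits only through
$$\ell=2E(1/\tau).$$

## 3. Main Theoretical Results

Assumptions 1–3 hold throughout. Define
$$\rho=\frac{[\alpha(2-q)-(2-3q)_+]_+}{2+q}.$$
As a function of $q$, it has its unique maximum $\alpha/2$ at $q=2/3$. For strong factors, $\rho=\min\{2q,2-q\}/(2+q)$. The first result limits what tuning can achieve.

**Theorem 1.** *For each $q\in(0,1]$ there is $c>0$ such that, with probability tending to one, every solution of (2) for every $\theta\ge0$ satisfies*
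$$\mathcal R\ge cN^{\alpha-1-\rho}.$$
*If $q<2/3$, then on the same event $\mathcal R\ge c$ for all $\theta\le cN^{1-3q/2}$.*

Large $\theta$ gives $\hat\Pi=0$, which is linear interpolation and has $\mathcal R=O_p(N^{\alpha-1})$. The bound is therefore attained when $\rho=0$. The next theorem attains it in all other cases and supplies the constant.

**Theorem 2.** *Suppose $\rho>0$. If $q\ge2/3$, let $\nu>(\ell/2)^{1-\gamma}$ be constant. If $q<2/3$, let $\nu=\nu_0N^{1-2\gamma}$ with $\nu_0$ a sufficiently large constant. Put*
$$\bar\nu=\nu-\tfrac12\sqrt\ell\,\mathbf 1\{q=2/3\},\qquad k_j=\Big(\frac{\sqrt\ell\,\lambda_j}{4\gamma\bar\nu}\Big)^{2/(1+2\gamma)}.$$
*Then every solution of (2) satisfies*
$$\mathcal R=(1+o_p(1))\,\frac5{12N}\sum_{j=1}^r\frac{\lambda_j+k_j}{\sqrt{\ell k_j}}\ \asymp\ N^{\alpha-1-\rho}.\tag{4}$$

**Remark 1 (The nuclear norm).** For $q=1$ and any fixed $\theta>2$, (4) becomes
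$$\mathcal R=(1+o_p(1))\,\frac5{12N}\sum_{j=1}^r(\theta\lambda_j/\ell)^{2/3}.$$
The nuclear norm smooths as if a factor of variance $\lambda_j$ had variance of order $\lambda_j^{2/3}$. By Theorem 1, lowering $\theta$ cannot repair this.

Each summand in (4) is smallest when $k_j=\lambda_j$. At $q=2/3$, one tuning constant achieves this for all factors at once.

**Theorem 3.** *Let $\mathcal R^*=\frac5{6N}\sum_{j=1}^r\sqrt{\lambda_j/\ell}$. Every imputation method, even one that knows $B$, satisfies $\Pr\{\mathcal R\le(1-\epsilon)\mathcal R^*\}\to0$ for each $\epsilon>0$. For*
$$q=\tfrac23,\qquad\theta=\tfrac32(2\ell)^{1/3},$$
*every solution of (2) satisfies $\mathcal R/\mathcal R^*\to1$ in probability.*

By Theorem 1, every other $q\in(0,1]$ exceeds $\mathcal R^*$ by a positive power of $N$ under every tuning.

**Remark 2 (Interpretation of the exponent).** This remark is heuristic and is not used in the proofs. Tracking a true factor down to a time scale $h$ leaves a residual of order $\lambda h$ and incurs a penalty $\theta(\lambda/h)^{q/2}$. For $\theta$ of order one, these balance at $h=\lambda^{-(2-q)/(2+q)}$. This is coarser than the ideal $\lambda^{-1/2}$ when $q>2/3$.

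A spurious factor that fits idiosyncratic noise at scale $h$ gains about $1/h$. Its singular value is of order $h^{-3/2}$, so it costs $\theta h^{-3q/2}$. It is profitable at fine scales when $q<2/3$, unless $\theta$ is so large that true factors are oversmoothed.

At $q=2/3$, the tuning of Theorem 3 turns the last term of (3) into $\sqrt\ell\operatorname{tr}K^{1/2}$. For large eigenvalues with dispersed eigenvectors, this is the leading term of the log-determinant in the Gaussian likelihood.

## 4. Conclusion

For synchronizing asynchronous prices, the best Schatten penalty lies strictly between the rank and the nuclear norm. Above $2/3$ the penalty oversmooths the factors. Below $2/3$ it either fits noise or must be tuned so heavily that it oversmooths again. At $2/3$ it is asymptotically efficient.

These results are asymptotic and concern global minimizers. They assume constant loadings, a common idiosyncratic volatility, bounded durations, and far more trades per asset than assets. Stochastic volatility, microstructure noise, algorithmic guarantees and finite-sample performance remain to be studied.

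# Appendix: Technical Proofs

Positive constants $c,C$ may change from line to line. We call the trade times the *clocks*. For operators on functions, $\operatorname{Tr}$ is the trace divided by $T$, so that $E\|A\dot W\|^2=\operatorname{Tr}A^*A$. Matrices act on the asset index and commute with operators that act only on time.

On a duration starting at $s$, put $(J_if)(t)=\int_s^t(f-P_if)$, and set $J_if=0$ outside the durations. Let
$$J=\operatorname{diag}(J_i),\quad D_i=J_i^*J_i,\quad D=J^*J,\quad M=EP_i,\quad \bar D=ED_i.$$
Then $\hat X-X^\circ=J(\hat\Delta-B\dot F)$. Since $JP=0$, we also have $N\mathcal R(K)=\|J(Vb-B\dot F)\|^2$. Finally, put
$$a(x)=\operatorname{Tr}[M(I+xM)^{-1}],\qquad\chi(x)=xa(x).$$

## A. Preliminary Lemmas

**Lemma 1.** *(a) For every $f$, $\|P_if\|^2+\|J_if\|^2\le C\|f\|\langle f,Mf\rangle^{1/2}$. Moreover $\bar D\preceq CM$.*

*(b) $\operatorname{Tr}M^2\to\varkappa<1$. Uniformly for $0\le x\le N^3$,*
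$$\chi(x)\le(1+o(1))\min\{x,\sqrt{\ell x/2}\},\qquad a(x)=\tfrac12\sqrt{\ell/x}\,(1+O(x^{-1/4}))\ \text{ if }x\ge1.$$
*As $x\to\infty$ in this range, both $\operatorname{Tr}[\bar D(I+xM)^{-2}]$ and $\operatorname{Tr}[\bar D\,xM(I+xM)^{-2}]$ are asymptotic to $5/(12\sqrt{\ell x})$.*

*Proof.* (a) Let $g=\int f$ and $O_\epsilon=T^{-1}\iint_{|s-t|\le\epsilon}(g(s)-g(t))^2$. By stationarity,
$$\langle f,Mf\rangle=T^{-1}\iint_{0\le s<t\le T}(g(t)-g(s))^2\,\frac{f_\tau(t-s)}{t-s}\,ds\,dt.$$
Take $\epsilon=(\tau_+-\tau_-)/2$. If $|s-t|\le\epsilon$, the points of $[0,T]$ whose distances to both $s$ and $t$ lie in $[\tau_-,\tau_+]$ have measure at least $\epsilon$. Averaging the triangle inequality over these points gives $O_\epsilon\le C\langle f,Mf\rangle$. Subdividing intervals gives $O_{\tau_+}\le CO_\epsilon$.

On a duration $I=[s_1,s_2]$, let $g_I$ be $g$ minus its mean over $I$. Since $g_I$ has a zero,
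$$\int_I\{(P_if)^2+(J_if)^2\}\le C\sup_Ig_I^2\le C\Big(\int_Ig_I^2\int_If^2\Big)^{1/2}.$$
Sum over $I$, apply Cauchy–Schwarz, and use $T^{-1}\sum_I\int_Ig_I^2\le CO_{\tau_+}$. This proves the first claim. Also $(J_if)(t)^2\le(g(t)-g(s_1))^2+(g(t)-g(s_2))^2$. Trades have unit intensity, so $E\|J_if\|^2\le2O_{\tau_+}$, which proves the second.

(b) The kernels of $M$ and $\bar D$ are bounded and vanish for $|s-t|>\tau_+$. They are translation invariant on $[\tau_+,T-\tau_+]^2$. Hence the two operators differ by $O(1)$, in unnormalized trace and Hilbert–Schmidt norm, from periodic convolutions with symbols $m$ and $d$, where
$$\omega^2m(\omega)=\ell-2E\frac{\cos\omega\tau}{\tau},\qquad\omega^2d(\omega)=E\int_0^\tau\Big|e^{i\omega t}-1-\frac t\tau(e^{i\omega\tau}-1)\Big|^2dt.$$
Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm, and $m,d$ have bounded variation. Each trace in (b) therefore equals the corresponding integral of symbols against $d\omega/2\pi$, up to $O(N^CT^{-1/2})$. This error is negligible by Assumption 3.

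We have $\int m\,d\omega/2\pi=1$, and $0<m<1$ for $\omega\ne0$, and $m\le2\ell/\omega^2$. These facts give $\varkappa<1$ and the bound on $\chi$. Since $\omega^2m-\ell\in L^2$, Cauchy–Schwarz gives
$$\Big|\int\frac{xm}{1+xm}\frac{d\omega}{2\pi}-\frac{\sqrt{\ell x}}2\Big|\le\int\frac{x|\omega^2m-\ell|}{\omega^2+\ell x}\,d\omega=O(x^{1/4}).$$
By the Riemann–Lebesgue lemma, $\omega^2m\to\ell$ and $\omega^2d\to1+\frac13+\frac13$. Also $d\le Cm$ and $m\asymp(1+\omega^2)^{-1}$. Substitute $\omega=v\sqrt{\ell x}$ and use dominated convergence. The last two claims follow because $v^2(1+v^2)^{-2}$ and $(1+v^2)^{-2}$ both integrate to $1/4$ against $dv/2\pi$. ∎

**Lemma 2.** *Uniformly over $0\preceq K\preceq N^3I$, both $\mathcal Q(K)-E\mathcal Q(K)$ and $N\{\mathcal R(K)-E\mathcal R(K)\}$ tend to zero in probability.*

*Proof.* Fix $K$. Given the clocks, $\mathcal Q(K)$ and $N\mathcal R(K)$ each have the form $T^{-1}\sum_n\eta_nZ_n^2$. Here the $Z_n$ are independent standard normals, $0\le\eta_n\le N^C$, and $\sum\eta_n\le N^CT$. A deviation $t\le1$ from the conditional mean thus has probability at most $2\exp(-Tt^2/N^C)$.

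Changing one clock on an interval of length $s$ changes $P$ and $D$ by $O(1+s)$ in trace norm. Since $V-\tilde V=V(\tilde P-P)\tilde V$, it changes the conditional means by at most $N^C(1+s)/T$. Under Assumption 1 the forward recurrence time satisfies Doeblin's condition. Two renewal processes with delays in $[0,\tau_+]$ can therefore be coupled to coincide after a time of uniformly bounded mean (Lindvall 1992, Chapter III).

Reveal the $O(NT)$ trade times one at a time. By the coupling, the Doob martingale of either conditional mean has increments at most $N^C/T$. Azuma's inequality gives a tail bound of the same form as above.

For fixed clocks, $V-\tilde V=(I-VP)(K-\tilde K)(I-P\tilde V)$. Both quantities are therefore Lipschitz in $K$, with a constant whose mean is at most $N^C$. A union bound over a net of size $\exp(CN^2\log N)$ completes the proof. ∎

## B. Proof of Theorem 1

None of the random events used below depends on $\theta$.

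**Step 1.1: The spectral objective.** Let $\varphi_\theta(s)=\min_{t\ge0}\{(s-t)^2+\theta t^q\}$ and $\phi(x)=\varphi_\theta(\sqrt x)/\varphi_\theta(1)$. For $\theta=0$ let $\phi(x)=x^{q/2}$. Eliminating $\Pi$ from (2) by von Neumann's trace inequality shows that $\hat\Delta$ minimizes
$$\Psi(\Delta)=\operatorname{tr}\phi(\Delta\Delta')-N\quad\text{subject to}\quad P\Delta=b.$$

We have $\varphi_\theta(\sqrt x)=\min_{t\ge0}\{x(1-t)^2+\theta t^qx^{q/2}\}$. Hence $\phi$ is concave and $\phi(x)x^{-q/2}$ is nondecreasing. Its right derivative $\phi_1$ at $1$ lies in $[q/2,1]$, and its slope on any bounded interval is bounded below uniformly in $\theta$. Also, uniformly in $\theta$,
$$\phi(s^2)\asymp\Omega(s)\ \text{ for }s\ge1,\qquad\text{where }\ \Omega(s)=\min\{s^2,\vartheta s^q\},\quad\vartheta=\max\{\theta,1\}.$$

The function $\varphi_1$ equals $s^2$ up to a threshold. Beyond it, the minimizer $t$ solves $2(s-t)=qt^{q-1}$ with $t^{2-q}\ge1-q$. Differentiating and rescaling gives $s^2|\varphi_\theta''(s)|\le C\varphi_\theta(s)$ away from the threshold. For $q=1$ the first derivative is continuous there. For $q<1$ there is a kink, which lies at $s=1$ for exactly one value $\theta_0$. Consequently, if $q=1$ or $|\theta-\theta_0|\ge\epsilon$,
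$$\phi(1+t)\ge1+\phi_1t-C_\epsilon t^2\qquad(t\ge-1).\tag{5}$$
Near $t=0$ this is Taylor's formula. Elsewhere it holds after enlarging $C_\epsilon$.

**Step 1.2: An interpolation inequality.** Fix a smooth probability density $\varrho$ supported in $[-1,1]$, with $\varrho(0)>0$. Let $f^h$ be the convolution of $\varrho(\cdot/h)/h$ with the restriction of $f$ to $[\tau_++1,T-\tau_+-1]$. Write $\partial$ for the time derivative and $\xi_u=u'\xi$. With probability tending to one, for all dyadic $h\in[N^{-2},1]$ and all unit vectors $u,v$,
$$\|\xi_u\|^2=1+O(N^{-9}),\qquad\|\xi_u-\xi_u^h\|^2\le Ch,\qquad\|\partial\xi_u^h\|^2\le C/h,$$
$$\langle v'\dot F,v'\dot F^h\rangle\ge c/h,\qquad\|\dot F^h\|^2\le C/h,\qquad\|\partial\dot F^h\|^2\le C/h^3,$$
$$\|PB(\dot F-\dot F^h)\|^2\le C\lambda h.$$
In addition, the inner products of $\xi_u$ or $\xi_u^h$ with $v'\dot F$ or $v'\dot F^h$ are $O(N^{-9})$.

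To see this, condition on the clocks. Every entry of the Gram matrices involved is a Gaussian quadratic form with variance $O(N^C/T)$. Entries involving two different Brownian motions have mean zero. The remaining means follow from the Itô isometry and two facts. Asset $i$ has $T(1+O(N^{-10}))$ durations, by Hoeffding's inequality. The step function $\xi_i$ has $O(1)$ jumps per unit time, each of bounded variance. Chebyshev's inequality and a union bound give the claims.

Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $\hat\Delta\hat\Delta'$, with eigenvalues $s_n^2$. Put $e=\hat X-X^\circ$ and
$$f_n=u_n'(\hat\Delta-\xi),\quad x_n=\|f_n\|,\quad y_n=\|u_n'e\|+N^{-2},\quad z_n=\tfrac12(s_n^2-1-x_n^2).$$
Then $z_n=\langle f_n,\xi_{u_n}\rangle+O(N^{-9})$ and $|s_n-x_n|\le2$. The constraint gives $\langle\hat\Delta-\xi,\xi\rangle=\langle B\dot F,\xi\rangle$. Therefore
$$\Big|\sum_nz_n\Big|\le N^{-3},\qquad\sum_ny_n^2\le2N\mathcal R+2N^{-3}.\tag{6}$$

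On $[\tau_+,T-\tau_+]$ we have $f_n=u_n'B\dot F+\partial(u_n'e)$. Pair this identity with $\xi_{u_n}^h$ and integrate by parts, bounding $\langle f_n,\xi_{u_n}-\xi_{u_n}^h\rangle$ by Cauchy–Schwarz. Next pair it with $v'\dot F^h$, where $v$ is the direction of $B'u_n$. The two computations give
$$|z_n|+|B'u_n|\le C\big(\sqrt h\,x_n+y_n/\sqrt h\big),\qquad N^{-2}\le h\le1.\tag{7}$$

**Step 1.3: Tunings that fit noise.** Suppose $\Psi(\hat\Delta)\le-cN$. Since $\phi\ge0$ and $\phi(x)\ge x$ on $[0,1]$, a fixed proportion of the indices have $s_n^2\le1-c/2$. For them $|z_n|\ge c/4$ and $x_n\le3$. By (7) with a small constant $h$, their $y_n$ are bounded below. By (6), $\mathcal R$ is then bounded below. We exhibit two ranges of $\theta$ in which this happens.

If $\operatorname{rank}\Pi\le r+1$, put $Y=b-P\Pi$ and $\Delta=\Pi+Y$, which is feasible. Interlacing of singular values and concavity give
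$$\Psi(\hat\Delta)\le\Psi(\Delta)\le(r+1)\phi(\|\Delta\|_{\rm op}^2)+\phi_1(\|Y\|^2-N).\tag{8}$$
In both constructions below, $h\asymp N^{-1/2}$ is dyadic.

*(i) The range $q<2/3$, $\theta\le\epsilon N^{1-3q/2}$.* On each cell $[j/N,(j+1)/N]\subset[\tau_+,T-\tau_+]$, let $g_j$ be the tent function of height one. Put
$$\zeta_j=\sum_i\int\xi_i\,\partial g_j,\qquad g=\eta\sum_j\operatorname{sign}(\zeta_j)g_j.$$
With probability at least $1/3$, some asset trades in the middle half of cell $j$. On that event $\zeta_j$ is conditionally Gaussian with variance at least $c$. Writing $\mathbf 1$ for the vector of ones, we obtain
$$E\langle\xi,\mathbf 1\partial g\rangle\ge c\eta N,\qquad\|P\mathbf 1\partial g\|^2\le C\eta^2N,\qquad\|\mathbf 1\partial g\|^2\le4\eta^2N^3.$$

Let $K$ be $N^2$ times the projection onto the span of $B$ and $\mathbf 1$. The trial value $B\dot F^h+\mathbf 1\partial g$, with $\eta$ a small constant, gives $E\mathcal Q(K)\le(1-c)N$. By Lemma 2, with probability tending to one there is a $\Pi$ of rank at most $r+1$ with $\|Y\|^2\le(1-c)N$ and $\|\Pi\|^2\le N^3$. Now (8) gives $\Psi(\hat\Delta)\le C\vartheta N^{3q/2}-cN$. This is at most $-cN/2$ for small $\epsilon$ and large $N$, which proves the second assertion of the theorem.

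*(ii) The range $q<1$, $|\theta-\theta_0|\le\epsilon$.* At the kink, $(1-t)^2+\theta_0t^q=1$ for some $t>0$. Form $\lfloor N/2\rfloor$ disjoint pairs of assets, and let $v$ run over their normalized indicator vectors. Take $\Pi=B\dot F^h+t\sum_vvv'\xi$.

By Lemma 1, $E\|Pvv'\xi\|^2\to(1+\varkappa)/2$. Use subadditivity of $\|\cdot\|_q^q$ and the law of large numbers over the independent pairs. The value of (2) is at most
$$N+\frac N2\Big\{-2t+\frac{1+\varkappa}2t^2+\theta t^q\Big\}+o_p(N)\le N-\frac{1-\varkappa}4t^2N+C\epsilon N+o_p(N).$$
Since $\varphi_\theta(1)\ge1-\epsilon$, we again have $\Psi(\hat\Delta)\le-cN$ for small $\epsilon$.

**Step 1.4: All other tunings.** Fix $\epsilon$ as in Step 1.3. For the remaining $\theta$, inequality (5) holds and $\vartheta\ge cN^{(2-3q)_+/2}$. Put
$$h_*=\min\{1,(\vartheta\lambda^{q/2-1})^{2/(2+q)}\}\ \ge\ cN^{-\rho}.$$
Take $\Pi=B\dot F^h$ in (8), with dyadic $h\asymp h_*$. Then $\|Y\|^2\le N+C\lambda h_*$ and $\|\Delta\|_{\rm op}^2\le C\lambda/h_*$. Hence
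$$\Psi(\hat\Delta)\le C\lambda h_*.\tag{9}$$
In particular $\phi(s_n^2)\le CN$. It follows that $x_n\le CN^{3/2}$, and so $x_n^{2/3}\le C\Omega(x_n)$ whenever $x_n\ge1$.

We claim that, for every $n$,
$$\phi(1+2z_n+x_n^2)-1-2\phi_1z_n\ge c\,\Omega(x_n)-Cy_n^2.\tag{10}$$
Let $x_0$ be a large constant. If $x_n>x_0$, then $s_n\ge x_n/2$ and $\phi(s_n^2)-1\ge c\,\Omega(x_n)$. Taking $h=\eta^2x_n^{-2/3}$ in (7) gives
$$|z_n|\le C(\eta x_n^{2/3}+\eta^{-3}y_n^2).$$
A small constant $\eta$ yields (10).

If $x_n\le x_0$, the left side of (10) is at least $cx_n^2-Cz_n^2$. For $|z_n|\le1/4$ this follows from (5) and the lower bound on the slope of $\phi$. For $|z_n|>1/4$ it follows from $\phi\ge0$. Now (7) with a small constant $h$ yields (10).

Suppose that $\sum y_n^2\le\eta^2\lambda h_*$ for a constant $\eta\le1$. Summing (10) and using (6) and (9) gives $\sum\Omega(x_n)\le C\lambda h_*$. Thus
$$\sum_nx_n^2\le C\lambda h_*+(C\lambda h_*/\vartheta)^{2/q}\le C\lambda/h_*.$$
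Square (7) at $h=\eta h_*$ and sum over $n$. We obtain $\operatorname{tr}\Lambda=\sum_n|B'u_n|^2\le C\eta\lambda$, which is false for small $\eta$. Hence $\sum y_n^2\ge c\lambda h_*$, and (6) gives $\mathcal R\ge cN^{\alpha-1-\rho}$. ∎

## C. Two Lemmas on Working Covariances

For a constant $C_0$, let $\mathcal K$ consist of all $K\succeq0$ with $\delta_i:=(K^{1/2})_{ii}\le C_0$ for every $i$. Such matrices satisfy $\|K\|_{\rm op}\le C_0^2N^2$. Put $G=K(I+KM)^{-1}$, which is $V$ with $P$ replaced by its mean.

From now on, $p$ denotes a power of $\log N$ that may change from line to line. An event is *negligible* if its probability is smaller than every power of $1/N$. The random variables to which we apply these lemmas have polynomially bounded moments, so negligible events contribute $o(1)$ to their expectations.

**Lemma 3.** *Let $K\in\mathcal K$ be deterministic and $\delta=\max\{N^{-1},\delta_1,\dots,\delta_N\}$. Outside a negligible event,*
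$$\|G^{1/2}(P-M)G^{1/2}\|_{\rm op}+\|G^{1/2}(D-\bar D)G^{1/2}\|_{\rm op}\le\sqrt\delta\log^2N.\tag{11}$$
*If $y$ is independent of the clocks, then*
$$E\|G^{1/2}(P-M)y\|^2\le C\sum_i\delta_iE\langle y_i,My_i\rangle.\tag{12}$$

*Proof.* Lemma 1(a) gives $P_i+D_i\preceq C\sqrt x\,(M+x^{-1}I)$ for every $x>0$. Expanding $K$ in eigenvectors, the diagonal blocks of $G$ therefore satisfy
$$\|P_iG_{ii}P_i\|_{\rm op}+\|J_iG_{ii}J_i^*\|_{\rm op}\le C\delta_i.$$
Independence of the clocks now gives (12).

For (11) we use the operator Bernstein inequality of Minsker (2017, Theorem 3.1 in the form (3.9) of the arXiv version, and Section 3.2). Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|_{\rm op}\le u$ and $\|\sum EZ_i^2\|_{\rm op}\le\sigma^2$. If $t^2\ge\sigma^2+ut/3$, then
$$\Pr\Big\{\Big\|\sum Z_i\Big\|_{\rm op}>t\Big\}\le\frac{14\operatorname{tr}\sum EZ_i^2}{\sigma^2}\exp\Big(-\frac{t^2/2}{\sigma^2+ut/3}\Big).$$
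Each operator in (11) is such a sum over assets. Because $G^{1/2}MG^{1/2}\preceq I$ and $\bar D\preceq CM$, we may take $u=\sigma^2=C\delta$. The trace is at most $N^CT$, and (11) follows. ∎

The next lemma transfers accuracy at trade times to accuracy between trades.

**Lemma 4.** *Let $K\in\mathcal K$ be deterministic. Then $V\preceq pG$ outside a negligible event. Let $w$ and $y$ be images of $\dot F$ under deterministic operators of polynomially bounded norm. Let $\Pi$ be random, with $E\|\Pi\|_K^4$ polynomially bounded, and put $S=E[\|P(w-\Pi)\|^2+\|\Pi\|_K^2]$. Then*
$$E\|J(w-\Pi)\|^2\le p(S+1),\tag{13}$$
$$|E\langle(P-M)y,\Pi\rangle|^2\le p(S+1)\sum_i\delta_iE\langle y_i,My_i\rangle.\tag{14}$$

*Proof.* Let $K_1=K/\log^{10}N$, with associated operator $G_1$. For $Z$ with values in the range of $K$, put $[Z]^2=\langle Z,MZ\rangle+\|Z\|_{K_1}^2$. By (11) for $K_1$, outside a negligible event all such $Z$ satisfy
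$$[Z]^2\le2(\|PZ\|^2+\|Z\|_{K_1}^2),\qquad\|JZ\|^2\le C[Z]^2.$$
The first inequality gives $V\preceq pG$.

Set $\bar\Pi=G_1Mw$, $z=w-\bar\Pi$ and $Z=\Pi-\bar\Pi$. Since $\bar\Pi=K_1Mz$,
$$\begin{aligned}\|P(w-\Pi)\|^2+\|\Pi\|_{K_1}^2&=\|Pz\|^2+\|\bar\Pi\|_{K_1}^2-2\langle(P-M)z,Z\rangle+\|PZ\|^2+\|Z\|_{K_1}^2\\&\ge\|Pz\|^2-4\|G_1^{1/2}(P-M)z\|^2+\tfrac14[Z]^2.\end{aligned}$$
By (12) for $K_1$, the negative term has mean $o(1)E\|Pz\|^2$. Thus $E\langle z,Mz\rangle+E[Z]^2\le p(S+1)$.

Now (13) follows from $w-\Pi=z-Z$ and $\bar D\preceq CM$. For (14), note that $E\langle(P-M)y,\bar\Pi\rangle=0$, because $y$ and $\bar\Pi$ are independent of the clocks. Apply Cauchy–Schwarz and (12) to the remaining term in $Z$. ∎

## D. Proof of Theorem 2

Put
$$k=N^{2\rho},\qquad\Theta=\lambda/\sqrt k,\qquad\kappa_*=\operatorname{diag}(k_j),\qquad K_*=U\kappa_*U'.$$
Then $k_j\asymp k$ and $\nu k^\gamma\asymp\Theta$. Also $k\le\lambda$, and $k\le\lambda N^{-c}$ unless $q=2/3$. We write $\mathsf o$ for any quantity of order $O(\Theta N^{-c})$. In particular, $1$, $p\,\mathsf o$ and $\sqrt{\Theta\mathsf o}$ are all $\mathsf o$.

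**Step 2.1: The minimizer lies in $\mathcal K$.** Let $\hat K$ be given by (3) at $\hat\Pi$. It minimizes $\mathcal Q(K)+\nu\operatorname{tr}K^\gamma$, and $\mathcal R=\mathcal R(\hat K)$.

Multiply row $i$ of $\hat\Pi$ by $1+t$. The rank does not change, so the objective is differentiable at $t=0$. Setting its derivative to zero gives
$$\nu\gamma(\hat K^\gamma)_{ii}=\langle b_i-P_i\hat\Pi_i,P_i\hat\Pi_i\rangle\le\tfrac14\|b_i\|^2\le C.$$
The last bound holds for all $i$ with probability tending to one.

If $\gamma\ge1/2$, Jensen's inequality gives $\hat K\in\mathcal K$ for some $C_0$. If $\gamma<1/2$ and $\nu_0$ is large, summing over $i$ gives $\|\hat K\|_{\rm op}\le N^2$. Then $(\hat K^{1/2})_{ii}\le N^{1-2\gamma}(\hat K^\gamma)_{ii}\le1$, and we take $C_0=1$. In both cases, Lemma 1(b) and the conditions on $\nu$ give
$$\psi(x):=\nu x^\gamma-\chi(x)\ge c\nu x^\gamma\ge c\chi(x),\qquad0\le x\le C_0^2N^2.\tag{15}$$

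Let $\Phi(K)=E\mathcal Q(K)+\nu\operatorname{tr}K^\gamma$. By Lemma 2, it suffices to prove (4) for $E\mathcal R(K)$ along every deterministic sequence $K\in\mathcal K$ with
$$\Phi(K)\le\Phi(K_*)+1.\tag{16}$$
Fix such a sequence.

**Step 2.2: Separating signal and noise.** Write $Vb=\Pi^s+\Pi^n$, where $\Pi^s=VPB\dot F$ and $\Pi^n=V\xi$. Then $E\mathcal Q(K)=Q^s(K)+Q^n(K)$, where
$$Q^s(K)=E[\|P(B\dot F-\Pi^s)\|^2+\|\Pi^s\|_K^2],$$
$$Q^n(K)=E[\|\xi-P\Pi^n\|^2+\|\Pi^n\|_K^2]=E\|\xi\|^2-E\operatorname{Tr}(PV).$$
Operator concavity of $x/(1+x)$, applied to $K^{1/2}PK^{1/2}$, gives
$$E\operatorname{Tr}(PV)\le\operatorname{Tr}(MG)=\operatorname{tr}\chi(K).$$

For $K_*$ we have $\delta\le CN^{-1/2}$. By (11), $V_*\succeq(1-N^{-c})G_*$ outside a negligible event. Hence $E\operatorname{Tr}(PV_*)\ge\operatorname{tr}\chi(K_*)-\mathsf o$. The trial value $G_*MB\dot F$ gives $Q^s(K_*)\le\sum_j\lambda_ja(k_j)$.

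Define $\Gamma(\kappa)=\frac12\sqrt\ell\operatorname{tr}(\Lambda\kappa^{-1/2})+\bar\nu\operatorname{tr}\kappa^\gamma$. By Lemma 1(b), $\psi(x)=\bar\nu x^\gamma+\mathsf o$ for $x\asymp k$. Thus (16) yields
$$Q^s(K)+\operatorname{tr}\psi(K)\le\Gamma(\kappa_*)+\mathsf o=O(\Theta).\tag{17}$$
By (15), $\operatorname{tr}K^\gamma\le Ck^\gamma$. Hence $\|K\|_{\rm op}\le Ck$, and Hölder's inequality gives
$$\operatorname{tr}K^{1/2}\le CN^{(1-1/(2\gamma))_+}\sqrt k\le N^{1-c}.\tag{18}$$

**Step 2.3: Bounding the signal term.** Put
$$\kappa=U'KU,\qquad A=\operatorname{tr}[\Lambda a(\kappa)],\qquad y=U(I+\kappa M)^{-1}\Lambda^{1/2}\dot F,$$
$$S=E[\|P(B\dot F-y-\Pi^s)\|^2+\|\Pi^s-KMy\|_K^2].$$
The definition of $y$ gives $E[2\langle My,B\dot F\rangle-\langle y,My\rangle-\langle My,KMy\rangle]=A$. Expanding the two squares in $S$ then shows that
$$Q^s(K)=S+A-2E\langle(P-M)y,\Pi^s\rangle.$$
By Assumption 2, $E\langle y_i,My_i\rangle\le CA/N$. Apply (14) with $w=B\dot F$, and use (17) and (18). The last term above is $O(N^{-c}\sqrt{\Theta A})$. It follows that $A=O(\Theta)$, so $ckI\preceq\kappa\preceq CkI$, and
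$$Q^s(K)=S+A+\mathsf o.\tag{19}$$

**Step 2.4: Locating $K$.** Let $\mu_j$ and $\kappa_j$ be the eigenvalues of $K$ and $\kappa$ in decreasing order. By interlacing, $\mu_j\ge\kappa_j$. Substituting (19) into (17) gives
$$S+\{\Gamma(\kappa)-\Gamma(\kappa_*)\}+\bar\nu\sum_{j\le r}(\mu_j^\gamma-\kappa_j^\gamma)+\sum_{j>r}\psi(\mu_j)\le\mathsf o.$$
As a function of $\sqrt k\,\kappa^{-1/2}$, the ratio $\Gamma/\Theta$ is strongly convex on the relevant compact set. By the definition of $k_j$, it is stationary at $\kappa=\kappa_*$. All four terms on the left are therefore nonnegative, and each is $\mathsf o$. Hence
$$\|\kappa-\kappa_*\|_{\rm op}+\max_{j\le r}(\mu_j-\kappa_j)+\mu_{r+1}\le kN^{-c}.$$

Let $u_j$ be the eigenvectors of $K$, and let $U^\perp=I-UU'$. Since $\operatorname{tr}\kappa\le\sum_{j\le r}\mu_j|U'u_j|^2+r\mu_{r+1}$, we get $|U^\perp u_j|\le N^{-c}$ for $j\le r$. Together with (15), this gives
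$$\operatorname{tr}[U^\perp\chi(K)]=\mathsf o.\tag{20}$$
We also have $Q^s(K)\ge Q^s(K_*)-\mathsf o$ by (19), and $\nu\operatorname{tr}K^\gamma\ge\nu\operatorname{tr}K_*^\gamma-\mathsf o$. So (16) implies
$$Q^n(K)\le Q^n(K_*)+\mathsf o.\tag{21}$$

**Step 2.5: The signal error.** Apply (13) with $w=B\dot F-y-KMy$ and $\Pi=\Pi^s-KMy$. Since $S=\mathsf o$, we get $E\|J(\Pi^s-B\dot F+y)\|^2=\mathsf o$. The process $y$ is independent of the clocks, so $E\|Jy\|^2=E\langle y,\bar Dy\rangle$. Diagonalizing $\kappa$ and using Lemma 1(b),
$$E\|J(\Pi^s-B\dot F)\|^2\sim\frac{5\operatorname{tr}(\Lambda\kappa^{-1/2})}{12\sqrt\ell}\sim\sum_j\frac{5\lambda_j}{12\sqrt{\ell k_j}}.\tag{22}$$

**Step 2.6: The noise error.** Given the clocks, $\Pi^n$ has covariance $VPV\preceq V$. Moreover,
$$E[\|P\Pi^n\|^2+\|\Pi^n\|_K^2]=E\operatorname{Tr}(PV)=O(\Theta).$$
Let $\Pi^\perp=U^\perp\Pi^n$. By $V\preceq pG$, Lemma 1(a) and (20),
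$$E[\|P\Pi^\perp\|^2+\|J\Pi^\perp\|^2]\le E\operatorname{Tr}[(P+D)U^\perp VU^\perp]=\mathsf o.$$
By Cauchy–Schwarz,
$$|E\langle\xi,\Pi^\perp\rangle|=|E\operatorname{Tr}(PU^\perp VP)|\le\{E\operatorname{Tr}(PU^\perp VU^\perp)\,E\operatorname{Tr}(PV)\}^{1/2}=\mathsf o.$$
Since $K^{1/2}U\kappa^{-1}U'K^{1/2}$ is a projection, we also have $\|UU'\Pi^n\|_{K_*}^2\le(1+N^{-c})\|\Pi^n\|_K^2$. Combining these bounds with (21),
$$E[\|\xi-PUU'\Pi^n\|^2+\|UU'\Pi^n\|_{K_*}^2]\le Q^n(K)+\mathsf o\le Q^n(K_*)+\mathsf o.$$

The quadratic criterion on the left is minimized by $V_*\xi$. Hence $Z=UU'\Pi^n-V_*\xi$ satisfies $E[\|PZ\|^2+\|Z\|_{K_*}^2]=\mathsf o$. By (13) for $K_*$ with $w=0$, $E\|JZ\|^2=\mathsf o$. Thus $E\|J(\Pi^n-V_*\xi)\|^2=\mathsf o$.

It remains to evaluate $E\|JV_*\xi\|^2=E\operatorname{Tr}(DV_*PV_*)$. Write $V_*=G_*^{1/2}(I+\mathcal E)^{-1}G_*^{1/2}$, where $\mathcal E=G_*^{1/2}(P-M)G_*^{1/2}$. By (11), outside a negligible event,
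$$-N^{-c}G_*\preceq V_*PV_*-G_*MG_*\preceq N^{-c}G_*.$$
Since $\operatorname{Tr}(\bar DG_*)=O(\sqrt k)=O(\Theta)$, Lemma 1(b) gives
$$E\|J\Pi^n\|^2=\operatorname{Tr}(\bar DG_*MG_*)+\mathsf o=\sum_j\frac{5k_j}{12\sqrt{\ell k_j}}+o(\Theta).\tag{23}$$
The signal and noise errors are uncorrelated. Adding (22) and (23) proves (4). ∎

## E. Proof of Theorem 3

The stated tuning corresponds to $\gamma=1/2$ and $\nu=\sqrt\ell>\sqrt{\ell/2}$. Theorem 2 applies with $\bar\nu=\sqrt\ell/2$ and $k_j=\lambda_j$, which proves the second assertion.

For this tuning $K_*=BB'$. The matrix $K=K_*$ satisfies (16), so the preceding proof and Lemma 2 also give $\mathcal R(BB')/\mathcal R^*\to1$ in probability. Given the data, $X^\circ$ is Gaussian, and its mean is the imputation produced by the smoother with $K=BB'$.

Anderson's (1955) inequality states that, among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean. Hence every imputation method satisfies
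$$\Pr\{\mathcal R\le t\}\le\Pr\{\mathcal R(BB')\le t\}\qquad\text{for all }t.$$
Taking $t=(1-\epsilon)\mathcal R^*$ proves the first assertion. ∎
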